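# Information Inequalities for Monotone Conditional Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernov and Hutter bounded the future loss of Solomonoff's predictor by a complexity $K_*(y|z*)$ whose programs read the data $z$ without being told where it ends. We ask which laws of information this complexity obeys. The chain rule fails for it by the largest possible margin. Nevertheless $K_*$ is submodular, with an error that is logarithmic in the complexities and independent of $z$. Moreover, on any fixed number of strings $K_*$ agrees with ordinary complexity relative to a suitable oracle. Here the error has one more term, which stays bounded along every sequence that is random for a computable measure. Along such a sequence $K_*$ therefore satisfies exactly the linear inequalities of Shannon entropy, including the non-Shannon ones. The alternative definition of $K_*$ by enumerable sets is not even submodular.

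## 1 Introduction

An online learner sees a growing prefix $z$ of an infinite sequence, and the current length of $z$ should not count as information. For this reason Chernov and Hutter [3, 4] introduced the *complexity monotone in conditions* $K_*(y|z*)$, in which the program itself decides when to stop reading. They showed that the future loss of Solomonoff's predictor in an environment $\mu$ is at most $K_*(\mu|z*)$ plus the complexity of the randomness deficiency of $z$. Vovk and Pavlovic [11] studied the case $y=z$ as a complexity of stopping times. Andreev, Posobin and Shen [1] found several equivalent descriptions of that case. They also showed that some of the equivalences break down for $y\ne z$. In particular, the two definitions of $K_*$ in [3], by machines and by enumerable sets, differ.

These works consider one described object at a time. Much of the usefulness of ordinary complexity $K$ comes from its behavior on tuples. By a theorem of Hammer, Romashchenko, Shen and Vereshchagin [6], $K$ satisfies the same linear inequalities as Shannon entropy. These include the *Shannon inequalities*, which follow from monotonicity and submodularity, and further ones such as that of Zhang and Yeung [12]. The corresponding question for $K_*$ does not seem to have been raised. The known estimate

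$$K(y|z)-O(1)\le K_*(y|z*)\le K(y|z)+K(\ell(z))+O(1)$$

transfers the inequalities only with an error of order $K(\ell(z))$, the complexity of the length of $z$. This is the term that $K_*$ was designed to avoid, and it tends to infinity along every sequence.

**What's new.** The usual proofs of information inequalities rest on the chain rule, and we show that it fails for $K_*$. For the definition by enumerable sets, submodularity fails as well (Theorem 3). For the definition by machines the inequalities survive. We prove a coding theorem (Theorem 4) and deduce all Shannon inequalities with an error independent of $z$ (Theorem 5). The main result, Theorem 6, says that an unterminated condition acts on any fixed number of strings like an oracle. It identifies the linear inequalities for $K_*$ with those for entropy (Corollary 7). Its error is uniform over all prefixes of any sequence that is Martin-Löf random for a computable measure.

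**Contents.** Sections 2 and 3 fix notation and collect facts about stopping. Section 4 contains the counterexamples and Section 5 the positive results. The two longer proofs occupy Sections 6 and 7. Section 8 lists what remains open.

## 2 Notation & Definitions

**Strings and trees.** Strings are binary, $\epsilon$ is the empty string, and $\ell(u)$ is the length of $u$. Tuples and integers are coded as strings. Logarithms are binary. We regard strings as nodes of a tree with the root at the top. Thus $u\sqsubseteq v$ means that $u$ is a prefix of $v$, that is, $u$ lies at or *above* $v$. Two nodes are *comparable* if one is a prefix of the other. The *segment* $[u,v]$ consists of all $t$ with $u\sqsubseteq t\sqsubseteq v$. A *path* is an infinite sequence, identified with the set of its prefixes. A real function is *enumerable* if it can be computably approximated from below.

**Prefix complexity.** We write $K(a|q)$ for prefix complexity and $K^A$ for its version with oracle $A$; see [7]. If $g\ge0$ is enumerable and $\sum_b g(b,q)\le1$ for all $q$, then $K(b|q)\le-\log g(b,q)+O(1)$. The exact chain rule [5] is

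$$K(a,b|q)=K(a|q)+K(b\,|\,a,K(a|q),q)+O(1).\tag{1}$$

We also need that, for every integer $n\le K(a|q)$,

$$K(b|a,q)\le K(a,b|q)-n+O(\log(|n|+2)).\tag{2}$$

To see (2), note that $\sum_b2^{-K(a,b|q)}=O(2^{-n})$. Enumerate a small constant multiple of $b\mapsto2^{n-K(a,b|q)}$ for as long as its sum stays at most 1, and code $b$ relative to it.

**Complexity monotone in conditions.** A *twice prefix machine* has two one-way input tapes without end markers. We write $U(p,u)=y$ if $U$ halts with output $y$ having read exactly $p$ and $u$. For an optimal such machine, as in [3],

$$K_*(y|z*):=\min\{\ell(p): U(p,u)=y\text{ for some }u\sqsubseteq z\}.$$

On a fixed path each program has at most one output, and the halting programs form a prefix-free set. Extending $z$ cannot increase $K_*(y|z*)$. We have $K_*(y|\epsilon*)=K(y)+O(1)$ and

$$K_*(y|z*)\le K_*(x|z*)+K(y|x)+O(1).\tag{3}$$

**The definition by sets.** An enumerable set $E$ of triples $(p,z,y)$ is *correct* [3] if:

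1. $y$ is determined by $p$ and $z$;
2. a triple stays in $E$ when $p$ and $z$ are extended;
3. $(p,z',y),(p',z,y)\in E$ with $p\sqsubseteq p'$ and $z\sqsubseteq z'$ imply $(p,z,y)\in E$.

For an optimal correct set put $K_E(y|z*):=\min\{\ell(p):(p,z,y)\in E\}$. Then $K_E\le K_*+O(1)$.

**The error term.** Let $M$ be Solomonoff's universal semimeasure and $KM:=-\log M$. The function $KM$ is nondecreasing along paths. It satisfies $KM(u)\le K(u)+O(1)$ and $KM(\pi u)\le KM(u)+K(\pi)+O(1)$. Define

$$\chi(z):=\max_{u\sqsubseteq z}K(\lceil KM(u)\rceil\,|\,u).$$

Always $\chi(z)=O(\log(K(z)+2))$. Let $\mu$ be a computable measure with $\mu(z)>0$, and let $d_\mu(u):=\log(M(u)/\mu(u))$ be the randomness deficiency. Since $KM(u)=-\log\mu(u)-d_\mu(u)$,

$$\chi(z)\le K(\mu)+\max_{u\sqsubseteq z}K(\lceil d_\mu(u)\rceil)+O(1).\tag{4}$$

On the prefixes of a Martin-Löf $\mu$-random sequence, $d_\mu$ is bounded above and below. Hence $\chi$ is bounded there.

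## 3 Setup

**Announcements.** A program $p$ *announces $y$ at $u$* if $U(p,t)=(y,u)$ for some $t\sqsubseteq u$. Let $S(y;u):=K_*(y,u|u*)$ be the length of the shortest such program. The stopping complexity of $u$ is $S(u):=S(\epsilon;u)$.

A program makes at most one announcement on each path. So on a given path fewer than $2^{k+1}$ pairs $(y,u)$ have $S(y;u)\le k$. Since a machine can append what it has read to its output,

$$K_*(y|z*)=\min_{u\sqsubseteq z}S(y;u)+O(1).\tag{5}$$

**Counting along paths.** The following lemma is due to Vovk and Pavlovic [11]; see also [1, Theorem 1 and Lemma 5.1]. We include the proof because we allow several pairs at one node.

**Lemma 1.** *Let $D$ be an enumerable set of pairs $(y,u)$ with at most $2^m$ pairs on each path. Then $S(y;u)\le m+K(m,D)+O(1)$ for all $(y,u)\in D$.*

*Proof.* Give each new pair the least color $1,2,\dots$ not yet used at a comparable node. We claim that if color $c$ is used, then some path carries $c$ pairs. Argue by induction on the number of pairs. Take a connected component, under comparability, in which $c$ is used. A topmost pair of the component is comparable to all its other pairs, so its color occurs only once there. Delete this pair and decrease all larger colors by one. The result is the same greedy coloring of the rest of the component, and it uses at least $c-1$ colors. By induction some path carries $c-1$ of these pairs, and the deleted pair lies above them.

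So $2^m$ colors suffice. Given a color, a machine that has read $t$ waits for a pair $(y,u)$ of that color with $u\sqsupseteq t$. If $u=t$, it outputs the pair. Otherwise it reads one more bit and repeats. Pairs of the same color lie at incomparable nodes, so the machine announces each of them. ∎

**Two-part descriptions.** An announcement costs as much as first stopping and then describing the object.

**Lemma 2.** *If $S(y;u)\le k$ and $k\ge2$, then $S(y;u)=S(u)+K(y|u)+O(\log k)$.*

*Proof.* The inequality $\le$ follows from (3). Let $m=S(y;u)$, and let the number of $y'$ with $S(y';u)\le m$ lie in $[2^j,2^{j+1})$. Then $K(y|u)\le j+O(\log k)$. The nodes that have at least $2^j$ such $y'$ form an enumerable set with at most $2^{m+1-j}$ elements on each path. Lemma 1 gives $S(u)\le m-j+O(\log k)$. ∎

By (5), $K_*(y|z*)$ equals $\min_{u\sqsubseteq z}\{S(u)+K(y|u)\}$ with logarithmic accuracy. Thus the upper bound in [3, Lemma 8] becomes tight when $K(\ell(u))$ is replaced by $S(u)$.

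## 4 Failure of the Chain Rule

To give a machine an ordinary condition $w$, we put a self-delimiting code $\bar w$ in front of the data. The chain rule would say that $K_*(x,w|z*)$ is close to $K_*(w|z*)+K_*(x|\bar wz*)$. Each summand is at most $K_*(x,w|z*)+O(1)$, and both can reach this value at once.

**Theorem 3.** *Let $k\ge2$.*

*(i) There are $x,w,z$ with $K(z)=O(k)$ such that*

$$K_*(x,w|z*)\le k+O(\log k),\qquad K_*(w|z*)\ge k,\qquad K_*(x|\bar wz*)\ge k.$$

*(ii) There are $x,y,w,z$ with $K(z)=O(k)$ such that*

$$K_E(x,w|z*),\ K_E(y,w|z*)\le k+O(\log k),\qquad K_E(w|z*)\ge k,\qquad K_E(x,y,w|z*)\ge2k.$$

As in the proof of [1, Theorem 8], we make requests at higher and higher nodes and leave by a side branch at a suitable moment.

*Proof.* In (i) let $T$ be the set of $k$-bit strings $x$. In (ii) let $T$ be the set of pairs $(x,y)$ of such strings. There is one round for each $w\in\{0,1\}^k$. A round has a base node $b$, initially $\epsilon$, and runs through the elements of $T$. Its $i$-th *trial* takes place at $z=b0^{|T|-i+1}$. In the trial we wait until one of the following enumerable events is seen:

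- (a) $K_*(w|z*)<k$ in case (i), or $K_E(w|z*)<k$ in case (ii);
- (b) $K_*(x|\bar wz*)<k$ in case (i), or $K_E(x,y,w|z*)<2k$ in case (ii).

After (b) we go on to the next trial. After (a) we call the trial *kept* and start the next round with base $z1$.

The trials of a round cannot all end with (b). Otherwise, by monotonicity, $|T|$ different objects would have programs shorter than $\log|T|$ at the node $b0^{|T|}$. The kept trials lie on one path, so for the same reason the $2^k$ rounds cannot all end with (a). Hence some trial never ends. It satisfies the lower bounds, and its node is computable from $k,w,i$.

For the upper bounds, note that a trial is comparable to a trial of a later round only if it was kept. In (i) a path therefore meets at most $2^{k+1}$ trials, and Lemma 1 applies to the pairs $((x,w),z)$.

In (ii) we use $2^{k+1}$ codes of length $k+1$, each preceded by a self-delimiting description of $k$. At the start of a round, assign to the $2^k$ values of $x$ distinct codes not used by kept trials. A trial at $z$ declares that the code of its $x$ describes $(x,w)$ at all extensions of $z$. These declarations never conflict. Close them under extension of the code. Since the codes are prefix-free, this gives a correct set, uniformly in $k$. The pairs $(y,w)$ are treated in the same way. ∎

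In both examples $\chi(z)=O(\log k)$, so the errors allowed in the next section are negligible for them.

## 5 Information Inequalities

**A coding theorem.** A *weight function* is an enumerable $f(y,u)\ge0$ such that $\sum_y\sum_{u\in\omega}f(y,u)\le1$ for every path $\omega$. An example is the probability that a randomized machine reads exactly $u$ and outputs $y$.

**Theorem 4.** *Let $f$ be a weight function and $m\ge2$ an integer. If $\sum_{u\sqsubseteq z}f(y,u)\ge2^{-m}$, then*

$$K_*(y|z*)\le m+K(f)+O(\log m).$$

When the weight sits on a single prefix, as it does for stopping times [11], this follows from Lemma 1. In general the weight is spread over arbitrarily many prefixes and appears in an arbitrary order. The proof is in Section 6.

**Submodularity.** Theorem 4 can take the place of the chain rule.

**Theorem 5.** *Let $k=\max\{2,K_*(x,y,w|z*)\}$. Then*

$$K_*(x,y,w|z*)+K_*(w|z*)\le K_*(x,w|z*)+K_*(y,w|z*)+O(\log k),$$

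*with a constant independent of $x,y,w,z$.*

*Proof.* By (5), choose $u,u'\sqsubseteq z$ such that $a:=S((x,w);u)$ and $b:=S((y,w);u')$ are within $O(1)$ of the two terms on the right. By symmetry assume $u\sqsubseteq u'$. Let the number of pairs $(x',t)$ with $t\sqsubseteq u'$ and $S((x',w);t)\le a$ lie in $[2^j,2^{j+1})$.

These pairs can be enumerated from $w,u',a$, and $(x,u)$ is among them. So (3) gives

$$K_*(x,y,w|z*)\le b+j+O(\log k).$$

Next, $f(w',t):=2^{-a-1}\,\#\{x':S((x',w');t)\le a\}$ is a weight function, and it gives $w$ weight at least $2^{j-a-1}$ on the prefixes of $z$. By Theorem 4,

$$K_*(w|z*)\le a-j+O(\log k).$$

Add the two bounds. ∎

Together with (3), this gives all Shannon inequalities between complexities of tuples. By Theorem 3(ii), the same statement is false for $K_E$.

**All other inequalities.** We obtain the remaining inequalities from a representation of $K_*$.

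**Theorem 6.** *For every $r$ there is a constant $c_r$ with the following property. For all strings $z,y_1,\dots,y_r$ there is an oracle $A$ such that*

$$\bigl|K_*(y_j|z*)-K^A(y_j)\bigr|\le c_r\,(\log k+\chi(z))\qquad(j=1,\dots,r),$$

*where $k=\max\{2,K_*(y_1|z*),\dots,K_*(y_r|z*)\}$.*

The proof is in Section 7. For nonempty $I\subseteq\{1,\dots,n\}$ write $x_I=(x_i)_{i\in I}$, and likewise $X_I$ for random variables.

**Corollary 7.** *For real coefficients $\lambda_I$ the following are equivalent.*

*(i) $\sum_I\lambda_IH(X_I)\ge0$ for all random variables $X_1,\dots,X_n$ with finite ranges.*

*(ii) $\sum_I\lambda_IK_*(x_I|z*)\ge-O(\log k+\chi(z))$ for all strings $x_1,\dots,x_n,z$, where $k=\max\{2,K_*(x_1,\dots,x_n|z*)\}$.*

*If $\alpha$ is Martin-Löf random for a computable measure, they are also equivalent to:*

*(iii) $\sum_I\lambda_IK_*(x_I|z*)\ge-O(\log k)$ for all $x_1,\dots,x_n$ and all prefixes $z$ of $\alpha$, with a constant depending only on $\alpha$ and the coefficients.*

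*Proof.* By [6], (i) holds if and only if $\sum_I\lambda_IK(x_I)\ge-O(\log(K(x_1,\dots,x_n)+2))$ for all strings. The proof of the direction from entropy to complexity only enumerates and counts strings of bounded complexity. It therefore holds for $K^A$, with a constant independent of $A$. Theorem 6, applied to the $2^n-1$ strings $x_I$, now shows that (i) implies (ii). By (4), (ii) implies (iii). Taking $z=\epsilon$ in (ii) or (iii) gives (i) by [6]. ∎

*Note.* The oracle in Theorem 6 cannot in general be a continuation of $z$. In the example of Theorem 3(ii), Theorem 5 forces one of the pairs $(x,w)$ and $(y,w)$ to have $K_*$-complexity at least $3k/2-O(\log k)$. Relative to any continuation of $z$, both pairs have complexity at most $k+O(\log k)$. In contrast, for the single string $y=z$ a continuation does suffice [1, Theorem 6].

## 6 Proof of Theorem 4

For each $y$ we mark nodes so that every node with enough weight on its prefixes has a mark at or above it. The number of marks on a path will be proportional to the weight of $y$ on that path. Lemma 1 then finishes the proof.

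It is not enough to mark the node where the weight first reaches a threshold, since each small addition near the root may move that node upwards. We use $n$ thresholds and choose among them by a binary counter. The copy rule below is related to the borrowing of colors from a sibling subtree in [1, Lemma 5.1].

**The marking algorithm.** Put

$$n=2m+4,\qquad \theta=\frac{2^{-m-1}}{n+1},$$

so that $2^n\theta\ge1$. Fix $y$, and enumerate $f(y,\cdot)$ by rational increments, one node at a time. Let $W(v)$ be the current total weight on the prefixes of $v$, including $v$. A node is *live* if none of its prefixes is marked.

Each mark has a *type* in $\{1,\dots,2^n-1\}$. We write types with $n$ bits, bit 1 being the most significant. The *rank* of a type, or of a mark, is the position of its last 1. Let $\kappa(v)$ be the largest type of a mark at or below $v$, and $0$ if there is none. Thus $\kappa$ is nonincreasing downwards. The edge from a node $b$ to its child $t$ is *eligible* if $\kappa(b)\ne\kappa(t)$ and $W(b)\ge i\theta$, where $i$ is the first bit in which $\kappa(b)$ and $\kappa(t)$ differ.

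After each increment, as long as some live node $v$ of positive weight has $W(v)\ge(n+1)\theta$, we mark a prefix $t$ of $v$ by one of two rules.

- **Copy.** If there is an eligible edge between the root and $v$, take the highest one, say from $b$ to $t$, with first differing bit $i$. Mark $t$ with the type $\tau$ consisting of the first $i$ bits of $\kappa(b)$, followed by zeros.
- **Increment.** Otherwise let $\tau=\kappa(v)+1$, and let $i$ be its rank. Mark with type $\tau$ the shortest prefix $t$ of $v$ that has $W(t)\ge i\theta$.

Each step makes $v$ non-live, so there are finitely many steps after each increment of the weight. Claim 8 shows that the counter does not overflow.

In the increment rule no edge of $[t,v]$ is eligible, so the first $i$ bits of $\kappa$ are constant on $[t,v]$. The remaining bits of $\kappa(v)$ are all 1. Hence, just before the step,

$$\kappa(t)=\kappa(v)=\tau-1.\tag{6}$$

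Under either rule, the new mark has rank $i$ and satisfies $W(t)\ge i\theta$. Its type first differs from the old $\kappa(t)$ at bit $i$, where the old $\kappa(t)$ has a 0.

**Claim 8.** *At all times, every live node $b$ has the following properties.*

*(A) Some path through $b$ has weight at least $\theta\kappa(b)$ strictly below $b$.*

*(B) Suppose a mark at $t'$ below $b$ has rank $i'$, and its type differs from $\kappa(b)$ within the first $i'-1$ bits. Then $W(t')-W(b)\ge\theta$.*

*Proof.* Both properties hold initially and are preserved when weight is added. Consider a step that marks $t$ with type $\tau$ of rank $i$. By (A) at $v$, we have $\theta(\kappa(v)+n+1)\le1\le2^n\theta$, so $\tau<2^n$. Among the nodes that stay live, only proper prefixes $b$ of $t$ are affected.

The copy rule does not change $\kappa(b)$. By (6), the increment rule can change it only from $\tau-1$ to $\tau$. Under that rule $[t,v]$ has weight at least $(n+1-i)\theta\ge\theta$. Adding the weight given by (A) below $v$ proves (A) for $b$.

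Next consider (B) for an old mark $t'$. We may assume that $\kappa(b)$ changes, so the increment rule was used. If $i'\le i$, the first $i'-1$ bits of $\kappa(b)$ are unchanged. If $i'>i$, then $W(t')\ge(i+1)\theta$, whereas $W(b)<i\theta$ by the choice of $t$.

Finally consider (B) for the new mark. Suppose $\tau$ differs from the new $\kappa(b)$ within the first $i-1$ bits. Then the old values $\kappa(b)$ and $\kappa(t)$ also differ there. So some edge of $[b,t]$ had a first differing bit smaller than $i$. That edge was not eligible: under the copy rule it lies above the chosen edge, and under the increment rule no edge is eligible. Hence $W(b)<(i-1)\theta$, whereas $W(t)\ge i\theta$. ∎

**Claim 9.** *A path on which $y$ has total weight $w$ carries at most $3nw/\theta$ marks for $y$.*

*Proof.* Let a mark $t$ of rank $i$ lie above a mark $t'$ of rank $i'\ge i$. We show that $[t,t']$ has weight at least $\theta$. Only live nodes get marked, so $t'$ was present when $t$ was marked. Consider the moment just before that step, and let $\tau'$ be the type of $t'$. Then $\tau'\le\kappa(t)$.

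Suppose the copy rule was used, and let $b$ be the parent of $t$. The first $i$ bits of $\kappa(b)$ form a larger number than those of $\tau'$. So the two first differ at some bit $i''\le i$ where $\tau'$ has a 0. Bit $i'$ of $\tau'$ is 1, so $i''<i'$, and (B) applies to $b$.

Suppose the increment rule was used. If $i'>i$, the weight strictly above $t$ is less than $i\theta$, while $W(t')\ge(i+1)\theta$. If $i'=i$, then bit $i$ is 1 in $\tau'$ and 0 in $\kappa(t)\ge\tau'$. So they differ at an earlier bit, and (B) applies to $t$.

Now list the marks on the path from top to bottom. Each node lies in at most two segments between consecutive marks. Hence the rank fails to decrease at most $2w/\theta$ times, and there are at most $n(1+2w/\theta)$ marks. If there is any mark, then $w\ge\theta$, and the bound follows. ∎

Run the algorithm for all $y$ in parallel, and let $D$ consist of the pairs $(y,t)$ such that $t$ is marked for $y$. By Claim 9, each path carries at most $3n/\theta=O(m^22^m)$ pairs. Suppose $y$ has weight at least $2^{-m}$ on the prefixes of $z$. At some finite stage a prefix $v$ of $z$ of positive weight has $W(v)\ge(n+1)\theta$. So $(y,t)\in D$ for some $t\sqsubseteq z$. Lemma 1 and (5) give Theorem 4. ∎

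## 7 Proof of Theorem 6

By Lemma 2, an optimal description of $y_j$ first stops at a prefix of $z$ and then describes $y_j$ from it. The stopping points for different $j$ need not determine one another. We first move them so that each is simple given the next. We then build an oracle in which each stopping point is hidden among just enough decoys to cost what it costs under $K_*$. Constants in this section may depend on $r$.

**Random bits in front of the data.** Moving the stopping points uses public randomness. Theorem 4 shows that such randomness does not shorten descriptions. In the next two lemmas $k\ge2$ and $L=(k+1)(k+2)$.

**Lemma 10.** *Let $K_*(y|z*)\le k$ and $0<\varepsilon<1$. For all but a fraction $\varepsilon$ of the strings $\rho\in\{0,1\}^L$,*

$$K_*(y|\rho z*)=K_*(y|z*)+O(\log(k/\varepsilon)).$$

*Proof.* A machine can skip $\rho$, which proves $\le$ for every $\rho$. For the converse, run $U$ with a random program and with a uniformly random $\rho$ in front of the data. Let $f(y',u)$ be the probability that it outputs $y'$ and that the part of the data it has read is exactly $u$. This is a weight function with $K(f)=O(\log k)$, and

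$$\sum_{u\sqsubseteq z}f(y,u)\ \ge\ \mathbf E_\rho\,2^{-K_*(y|\rho z*)}\ \ge\ 2^{-O(k)}.$$

By Theorem 4, the expectation is at most $2^{-K_*(y|z*)+O(\log k)}$. Apply Markov's inequality. ∎

**A common stopping point.** The next lemma uses the isolation method of Valiant and Vazirani [10].

**Lemma 11.** *Let $u\sqsubseteq u'$, $S(y;u)\le k$ and $S(u')\le k$. For at least $1/16$ of the strings $\rho\in\{0,1\}^L$ there is $v\in[u,u']$ with*

$$S(y;\rho v)\le S(y;u)+O(\log k),\qquad K(\rho v|\rho u')=O(\log k).$$

*Proof.* Call the strings of length $k$ *tokens*. A token has an *occurrence* at node $t$ with value $y'$ if one of its prefixes announces $y'$ at $t$. Each token has at most one occurrence on a path. We enumerate all occurrences, one at a time. Let $Q$ be the set of tokens that occur in $[u,u']$. It is nonempty, so $2^{j-2}\le|Q|<2^{j-1}$ for some $j\le k+2$.

Read $\rho$ as an affine map $\mathbb F_2^k\to\mathbb F_2^{k+2}$. A token and its occurrences are *red* if the first $j$ bits of its image vanish. These events are pairwise independent and have probability $2^{-j}$. So $Q$ contains exactly one red token with probability at least

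$$|Q|2^{-j}\,(1-|Q|2^{-j})\ge 3/16.$$

Call $\rho$ *admissible* if there are at most $2^{k-j+4}$ red tokens in all. This fails with probability at most $1/16$. Thus for at least $1/8$ of all $\rho$, the string $\rho$ is admissible and $[u,u']$ contains exactly one red occurrence. Let $v$ be its node.

For any admissible $\rho$, consider a pair $(o,o')$ of occurrences at comparable nodes, possibly with $o=o'$. Look at the segment between their nodes at the moment when the later of the two has just been enumerated. Call the pair a *link* if this segment then holds at most $2^j$ occurrences, and $o'$ is red and is the only red one among them.

We count the links on a path. An occurrence $o$ forms at most two links $(o,o')$ in which $o'$ is not enumerated later, one in each direction. A red occurrence $o'$ forms at most $2\cdot2^j$ links with earlier occurrences. The total is at most

$$2\cdot2^k+2^{k-j+4}\cdot2^{j+1}<2^{k+6}.$$

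Say that a link is *located* at the lower of its two nodes. Define two weight functions. For each admissible $\rho$, a link $(o,o')$ located at $t$ adds $2^{-k-6}$ to both

$$f_1\bigl((\text{value of }o,\ \rho t),\ \rho t\bigr)\qquad\text{and}\qquad f_2\bigl((\text{node of }o',\ \rho t),\ \rho t\bigr).$$

Each path begins with exactly one $\rho$, so these are indeed weight functions. They are determined by $k$ and $j$.

Every occurrence in $[u,u']$ is linked to the red occurrence at $v$. At least $2^{k-S(y;u)}$ tokens occur at $u$ with value $y$, and their links are located at $v$. At least $2^{k-S(u')}$ tokens occur at $u'$, and their links are located at $u'$. Theorem 4, applied to $f_1$ and $f_2$, gives

$$S(y;\rho v)\le S(y;u)+O(\log k),\qquad S(v;\rho u')\le S(u')+O(\log k).$$

By Lemma 10 and (3), $S(\rho u')\ge S(u')-O(\log k)$ for all but $1/16$ of the $\rho$. For the remaining $\rho$, Lemma 2 gives

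$$K(v|\rho u')=S(v;\rho u')-S(\rho u')+O(\log k)=O(\log k).$$

Since $\rho$ is read off from $\rho u'$ and $k$, the lemma follows. ∎

**Lemma 12.** *In the setting of Theorem 6 there are a string $\pi$ of length $O(k^2)$ and nodes $\pi\sqsubseteq v_1\sqsubseteq\dots\sqsubseteq v_r\sqsubseteq\pi z$ such that, after renumbering the $y_j$:*

*(i) $K_*(y_j|z*)$, $K_*(y_j|\pi z*)$ and $S(y_j;v_j)$ agree within $O(\log k)$ for every $j$;*

*(ii) $K(v_j|v_{j+1})=O(\log k)$ for $j<r$.*

*Proof.* Start with $\pi=\epsilon$ and with optimal nodes $v_j$ from (5), sorted by length. Then (i) holds. For $i=r-1,\dots,1$ in turn, apply Lemma 11 to $y_i$ and $v_i\sqsubseteq v_{i+1}$, with a sufficiently large multiple of $k$ in place of $k$. Choose $\rho$ so that Lemma 10, with $\varepsilon=1/(32r)$, also holds for every $y_j$ and the current $\pi z$. Replace $v_i$ by the node $v$ from Lemma 11, and then put $\rho$ in front of $\pi$ and of all the $v_j$.

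The order of the nodes is preserved, and (ii) now holds for $j=i$. Putting $\rho$ in front increases each $S(y_j;v_j)$ and $K(v_j|v_{j+1})$ by at most $O(\log k)$. Also $S(y_j;v_j)\ge K_*(y_j|\pi z*)-O(1)$ by (5). So (i) and the earlier instances of (ii) persist. ∎

**Hiding among decoys.** The last lemma concerns ordinary complexity only. It is an algorithmic counterpart of the principal extensions and contractions of entropy functions in [8]. Revealing part of a string by a random test is in the spirit of Muchnik's fingerprints [9]. We need an error that does not depend on the lengths of the strings.

**Lemma 13.** *Let $v_0=\epsilon$, let $v_1,\dots,v_r,y_1,\dots,y_r$ be strings, and let $\sigma_0=0,\sigma_1,\dots,\sigma_r$ be nonnegative integers. Put*

$$h_j=\min_{0\le i\le r}\{\sigma_i+K(y_j|v_i)\},\qquad\Delta_i=\sigma_i-\sigma_{i-1}.$$

*Suppose $\delta\ge1$ satisfies, for $1\le i,j\le r$,*

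$$\sigma_i,h_j\le2^\delta,\qquad K(v_{i-1}|v_i)\le\delta,\qquad K(K(v_i)|v_i)\le\delta,\qquad-\delta\le\Delta_i\le K(v_i|v_{i-1})+\delta.$$

*Then there is an oracle $A$ with $K^A(y_j)=h_j+O(\delta)$ for all $j$.*

*Proof.* We first replace the $v_i$ by programs. Let $q_0$ be the empty tuple. Let $p_i$ be the first shortest program for $v_i$ given $q_{i-1}$ in a fixed enumeration. Put $q_i=(p_1,\dots,p_i)$ and $L_i=\ell(p_1)+\dots+\ell(p_i)$. Given $q_{i-1}$, the string $p_i$ and the pair $(v_i,K(v_i|q_{i-1}))$ compute each other. Iterating (1) gives, for every $b$ and $l\le i$,

$$K(b,q_i|q_l)=L_i-L_l+K(b|q_i)+O(1).\tag{7}$$

We show by induction that $K(q_i|v_i)=O(\delta)$. The induction hypothesis and $K(v_{i-1}|v_i)\le\delta$ give $K(q_{i-1}|v_i)=O(\delta)$. By (7),

$$L_i=L_{i-1}+K(v_i|q_{i-1})=K(v_i,q_{i-1})+O(1)=K(v_i)+O(\delta).$$

Since $K(K(v_i)|v_i)\le\delta$, we can find $L_i$, and hence $\ell(p_i)$ and $p_i$, from $v_i$ with $O(\delta)$ bits.

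Conversely, $q_i$ computes $v_i$. So the two are interchangeable as conditions, up to $O(\delta)$. In particular,

$$\ell(p_i)\ge\Delta_i-O(\delta).\tag{8}$$

*The oracle.* Let $A$ encode independent uniform reals $A(q)\in[0,1]$, one for each tuple $q$ of strings. A tuple $(p'_1,\dots,p'_i)$ *passes* if

$$A(p'_1,\dots,p'_i)<2^{\Delta_i-\ell(p'_i)}.$$

Given $A$ and the $\sigma_i$, the passing tuples are enumerable. Condition on the event that $q_1,\dots,q_r$ all pass, and write $\mathbf E'$ for the conditional expectation. The event has probability $2^{-\gamma}$, where by (8)

$$\gamma=\sum_i\max\{0,\ell(p_i)-\Delta_i\}\le L_r-\sigma_r+O(\delta).\tag{9}$$

We bound the conditional expectations of $3r$ nonnegative random variables.

*(a) Few programs pass.* For each $i$, count the programs $p$ that halt on condition $q_{i-1}$ and for which $(p_1,\dots,p_{i-1},p)$ passes. By Kraft's inequality, the conditional expectation of this number is at most $1+2^{\Delta_i}$.

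*(b) Few decoys fit $y_j$.* Fix $y=y_j$. Put $e=K(y|q_r)$ and

$$h=\min_i\{\sigma_i+K(y|q_i)\}=h_j+O(\delta).$$

Since $e\le h+O(1)$, both numbers have complexity $O(\delta)$. For each $l<r$ we have $K(y|q_l)\ge h-\sigma_l$. So (2) and (7) give an integer $c=O(\delta)$, $c\ge0$, such that

$$K(q_r|y,q_l)\le L_r-L_l+e-h+\sigma_l+c\qquad(0\le l<r).\tag{10}$$

Call an $r$-tuple $q'$ a *candidate* if all its nonempty initial parts pass and it satisfies (10) with its own initial parts $q'_l$ and lengths $L'_l$. The tuple $q_r$ is a candidate. The candidates can be enumerated from $A$, $y$ and $O(\delta)$ bits.

Suppose $q'$ satisfies (10) and first differs from $q_r$ in component $l+1$. The values of $A$ at $q'_{l+1},\dots,q'_r$ are independent of the conditioning event. So $q'$ is a candidate with conditional probability at most

$$2^{\sigma_r-\sigma_l-(L'_r-L_l)}\le2^{\sigma_r+e-h+c}\cdot2^{-K(q'|y,q_l)}.$$

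Sum over $q'$ and $l$, and add 1 for $q_r$. Since $\sigma_r+e\ge h$, the conditional expectation of the number of candidates is at most $(r+1)\,2^{\sigma_r+e-h+c}$.

*(c) The oracle reveals little.* The unconditioned expectation $b\mapsto\mathbf E\,2^{-K^A(b)}$ is enumerable and has sum at most 1. It is therefore $O(2^{-K(b)})$. By (7) and (9),

$$\mathbf E'\,2^{-K^A(y,q_r)}\le2^{\gamma-L_r-e+O(1)}\le2^{-\sigma_r-e+O(\delta)}.$$

By Markov's inequality, some $A$ in the conditioning event makes each of these $3r$ variables at most $4r$ times its bound. Fix this $A$.

By (a) and $\Delta_i\ge-\delta$, we have $K^A(q_i|q_{i-1})\le\Delta_i+O(\delta)$. Hence $K^A(q_i)\le\sigma_i+O(\delta)$ for all $i$, and so $K^A(y)\le h+O(\delta)$. By (b) and (c),

$$K^A(y)\ \ge\ K^A(y,q_r)-K^A(q_r|y)-O(1)\ \ge\ (\sigma_r+e)-(\sigma_r+e-h)-O(\delta)\ =\ h-O(\delta).$$

This holds for every $y=y_j$. ∎

**End of the proof.** Take $\pi$ and $v_1,\dots,v_r$ from Lemma 12. Put $v_0=\epsilon$, $\sigma_0=0$, and $\sigma_i=K_*(v_i|\pi z*)$ for $i\ge1$. By (3), for all $i$ and $j$,

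$$K_*(y_j|\pi z*)\le\sigma_i+K(y_j|v_i)+O(1).$$

For $i=j$, the bound $\sigma_j\le S(v_j)+O(1)$ and Lemma 2 give

$$\sigma_j+K(y_j|v_j)\le S(y_j;v_j)+O(\log k).$$

With Lemma 12(i), these show that $h_j=K_*(y_j|z*)+O(\log k)$.

It remains to check the hypotheses of Lemma 13 with $\delta=O(\log k+\chi(z))$. The numbers $\sigma_i$ and $h_j$ are $O(k)$. The bound on $K(v_{i-1}|v_i)$ is Lemma 12(ii), and both bounds on $\Delta_i$ then follow from (3).

To bound $K(K(v_i)|v_i)$, write $v_i=\pi t$ with $t\sqsubseteq z$. Some program $p$ of length $O(k)$ makes an announcement at $v_i$. The nodes at which $p$ makes announcements form an enumerable prefix-free set, so the sum of $M$ over them is at most 1. Therefore

$$K(v_i)\le KM(v_i)+O(k)\le KM(t)+O(k^2).$$

In the other direction, $KM(t)\le K(t)+O(1)\le K(v_i)+O(\log k)$. So $K(v_i)$ differs from $\lceil KM(t)\rceil$ by $O(k^2)$. Given $v_i$, we find $t$ with $O(\log k)$ bits, then $\lceil KM(t)\rceil$ with $\chi(z)$ bits, and then $K(v_i)$ with $O(\log k)$ more. Lemma 13 now supplies the oracle, and Theorem 6 is proved. ∎

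## 8 Discussion

**Conclusion.** Withholding the end of the data destroys the chain rule but preserves the linear inequalities between complexities of tuples, with the errors stated above. The difference $K_*(x,w|z*)-K_*(w|z*)$ thus behaves like a conditional entropy, although it can be far smaller than the cost of describing $x$ from $w$ and the data. The results also give a reason to prefer the definition by machines to the definition by enumerable sets, since only the former is submodular.

**Arbitrary data.** Theorems 4 and 5 hold for all $z$ with no extra term. We do not know whether $\chi(z)$ can be removed from Theorem 6, or from Corollary 7(ii) for non-Shannon inequalities. It enters only when a stopping point is replaced by its shortest program. That step has a real cost for some strings, because $K(K(v)|v)$ is unbounded [5].

**More open problems.** Which linear inequalities hold for $K_E$? Monotonicity and subadditivity do, and submodularity does not. Ordinary prefix complexity is submodular up to an additive constant. Is the same true for $K_*$?
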